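# Quantum Multiple Access Wiretap Channel: One-Shot Secrecy Rates from Shared Parity Checks, with a Matching Converse for a Class of Additive Channels

Claude

*Autonomous unpublished manuscript*

*Abstract—* We prove a one-shot inner bound for the classical-quantum multiple access wiretap channel (CQ-MA-WTC) with any number $K$ of senders, finite input alphabets and finite-dimensional outputs. The senders' codes share parity checks, so the receiver can recover the messages without decoding each sender's randomization. Up to additive terms logarithmic in the error parameters, the bound contains the regions of Aghaee and Akhbari, of Chakraborty, Nema and Sen, and of Sen. Its single-letter limit can be strictly larger than theirs. We also prove a converse for finite-field additive channels that are covariant and cyclically symmetric, and whose eavesdropper can be simulated from $K$ copies of the receiver's channel. It gives the secrecy capacity region of such a channel when there are two binary senders, or when the eavesdropper has an irreducible symmetry group. For a binary fading channel with $K\ge2$, the earlier single-letter regions contain only the origin, whereas the capacity region is $\sum_iR_i\le\frac12-\frac{1-2^{-K}}{K}$.

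*Keywords—Quantum Channel; One-Shot Coding; Secrecy Capacity; Multiple Access Channel; Coset Codes*

## I. INTRODUCTION

Winter determined the capacity region of the classical-quantum multiple access channel [1]. Sen gave a one-shot simultaneous decoder for it [2], which Wilde has recently simplified [3]. Secrecy over a quantum channel with one sender was studied in [4] and [5].

The CQ-MA-WTC combines these two models. For two senders, Aghaee and Akhbari [6, Corollary 1 and Theorem 1] state one-shot regions of the following form, with time sharing and additive terms suppressed:

$$\begin{aligned}R_1&\le I_H^\epsilon(X_1:X_2Y)-I_{max}^\eta(X_1:Z),\\ R_2&\le I_H^\epsilon(X_2:X_1Y)-I_{max}^\eta(X_2:ZX_1),\\ R_1+R_2&\le I_H^\epsilon(X_1X_2:Y)-I_{max}^\eta(X_1:Z)-I_{max}^\eta(X_2:ZX_1).\end{aligned}\tag{1}$$

Their secrecy analysis uses the successive covering lemma of Chakraborty, Nema and Sen [7]. Sen later obtained a symmetric pentagonal region [8], which is the strongest one-shot result for this channel that we know. Chou gave a regularized formula for the capacity region [9].

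In their single-letter form, these inner bounds and their classical counterparts [10]-[12] all satisfy

$$\sum_iR_i\le\sup\,[I(U_1\dots U_K;Y)-I(U_1\dots U_K;Z)],\tag{2}$$

where the supremum is over independent pairs $(U_i,X_i)$. The reason is that the codebooks are independent. The receiver must then either decode a sender's randomization or treat it as noise.

In this paper, we remove this bottleneck.

- Theorem 1 is a one-shot inner bound for $K$ senders in which the receiver decodes chosen linear combinations of the codewords. Corollary 1 recovers the earlier regions, and Theorem 2 gives the single-letter limit.
- Theorem 3 is a converse that matches the new bound on a class of additive channels, under the symmetry and simulation assumptions listed there.
- Theorem 4 gives channels, including noncommuting ones, on which (2) is zero and the new bound is positive. For the classical member of this family the new bound is the capacity region, and no finite-letter extension of (2) reaches it.

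Several of the ideas have earlier sources. The use of one linear code at several terminals is due to Körner and Marton [13]. Structured jamming is known to help on Gaussian channels [14], and our additive scheme is a finite-field analogue of the aligned jamming that gives $(K-1)/K$ secure degrees of freedom in [15]. Decoding of linear combinations without secrecy is studied classically in [16], and for quantum outputs in [17], [18]. We build the code from compression and privacy amplification, following [9], [19], [20]. To avoid simultaneous smoothing, we extend the inclusion-exclusion method of [8], [21], [22] from subsets of senders to families of subspaces.

Section II collects definitions and two lemmas, and Section III describes the channel. Section IV states the results, which Section V discusses. The proofs are in the Appendix.

## II. PRELIMINARIES

Alphabets are finite, Hilbert spaces are finite-dimensional, and logarithms have base 2. The trace and Hilbert-Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. The uniform state of a register $A$ is $\pi_A$.

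**Definition 1:** *(Hypothesis testing quantities)* For $\epsilon\in(0,1)$,

$$D_H^\epsilon(\rho\|\sigma):=-\log\min\{\mathrm{Tr}\,\Lambda\sigma:\ 0\le\Lambda\le I,\ \mathrm{Tr}\,\Lambda\rho\ge1-\epsilon\},$$

and $H_H^\epsilon(A|B):=-D_H^\epsilon(\rho_{AB}\|I_A\otimes\rho_B)$.

**Definition 2:** *(Smooth quantities)* For $\delta\in(0,\frac12)$, $D_{max}^\delta(\rho\|\sigma)$ is the least $\gamma$ such that some $\tilde\rho$ satisfies

$$0\le\tilde\rho\le2^\gamma\sigma,\qquad \mathrm{Tr}\,\tilde\rho\le1,\qquad \tfrac12\|\tilde\rho-\rho\|_1\le\delta.$$

Also, $H_{min}^\delta(A|B):=-\min_{\sigma_B}D_{max}^\delta(\rho_{AB}\|I_A\otimes\sigma_B)$, where $\sigma_B$ ranges over states. This smoothing ball contains the purified-distance ball of the same radius, so our achievability results hold for that convention too.

**Definition 3:** *(Mutual informations)* For classical $Q$, $I_H^\epsilon(A:B|Q)$ and $I_{max}^\delta(A:B|Q)$ are the divergences $D_H^\epsilon$ and $D_{max}^\delta$ of $\rho_{QAB}$ from $\sum_qp(q)|q\rangle\langle q|\otimes\rho_A^q\otimes\rho_B^q$.

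**Fact 1:** [23], [24] For $\rho_{AB}^{\otimes n}$ and fixed $\epsilon,\delta$,

$$\limsup_n\tfrac1nH_H^\epsilon(A^n|B^n)\le H(A|B)\le\liminf_n\tfrac1nH_{min}^\delta(A^n|B^n).$$

**Fact 2:** [25], [26] The Bures distance, defined by $d_B(G,G')^2:=\mathrm{Tr}\,G+\mathrm{Tr}\,G'-2\|\sqrt G\sqrt{G'}\|_1$, is a metric on positive semidefinite operators. It satisfies

$$d_B(A^\dagger A,B^\dagger B)\le\|A-B\|_2,\qquad d_B(G,G')^2\le\|G-G'\|_1.$$

Fix a finite field $\mathbb F$ and a decomposition $\mathbb F^d=\bigoplus_{i=1}^K\mathbb F^{d_i}$ of a space of row vectors. Let $V$ be a random $d\times N$ matrix over $\mathbb F$, whose $i$-th block $V_i$ of $d_i$ rows belongs to sender $i$. For a subspace $T\subseteq\mathbb F^d$, we write $|T|$ for its cardinality and $TV$ for the collection $(tV)_{t\in T}$. A subspace $L$ is *local* if $L=\bigoplus_iL^{(i)}$ with $L^{(i)}\subseteq\mathbb F^{d_i}$.

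**Definition 4:** *(Coding pattern)* A coding pattern consists of subspaces $D,E\subseteq\mathbb F^d$ and pairs of local subspaces $P_j\subseteq L_j$, $j=1,\dots,J$, with repetitions allowed, such that

$$L_j\subseteq D+P_j,\qquad L_j\cap E\subseteq P_j.\tag{3}$$

It determines two families of subspaces:

$$\mathcal D:=\Big\{T\subsetneq D:\ T=\sum_j(T\cap P_j)\Big\},\qquad \mathcal E:=\Big\{T\supsetneq E:\ T=E+\sum_j(T\cap L_j)\Big\}.$$

Let $\mu$ and $\mu'$ be the Möbius functions of $\mathcal D\cup\{D\}$ and $\mathcal E\cup\{E\}$, ordered by inclusion. Put $\kappa_T:=\sum_{T'\supseteq T}|\mu(T,T')|$ and $\kappa'_T:=\sum_{T'\subseteq T}|\mu'(T',T)|$, and define

$$\alpha:=4\sum_{T\in\mathcal D}(\kappa_T+1),\qquad\beta:=\sum_{T\in\mathcal E}(2\kappa_T'+1).$$

The constants $\alpha$ and $\beta$ are bounded in terms of $d$ and $|\mathbb F|$ alone.

Each index $j$ stands for a parity check $h_j\in\mathbb F^N$, a column vector common to all senders. The symbols $tVh_j$ with $t\in P_j$ are fixed publicly, and the remaining symbols with $t\in L_j$ carry messages. The receiver decodes $DV$, and $EV$ is conceded to the eavesdropper.

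In the next two lemmas, $V$ has an arbitrary distribution and $Y,Z$ are quantum side information. The checks $h=(h_1,\dots,h_J)$ are uniform and independent of each other and of $(V,Y,Z)$.

**Lemma 1:** *(Simultaneous decoding with shared checks)* Suppose that

$$c(T):=\sum_j\log\frac{|D\cap P_j|}{|T\cap P_j|}\ \ge\ H_H^\epsilon(DV|TV,Y)+\log\frac1\epsilon\qquad\text{for all }T\in\mathcal D.$$

Then $DV$ can be decoded from $Y$, $h$ and the symbols $tVh_j$ ($t\in D\cap P_j$, $j\le J$) with average error probability at most $\alpha\epsilon$.

**Lemma 2:** *(Privacy amplification with shared checks)* Suppose that

$$\sum_j\log\frac{|T\cap L_j|}{|E\cap L_j|}\ \le\ H_{min}^\delta(TV|EV,Z)-2\log\frac1\delta\qquad\text{for all }T\in\mathcal E.$$

Let $L_j'$ be a complement of $E\cap L_j$ in $L_j$. Let $\Theta$ list the symbols $tVh_j$, for all $j$ and for $t$ in a basis of $L_j'$. Then

$$\mathbb E_h\|\rho_{\Theta,EV,Z}-\pi_\Theta\otimes\rho_{EV,Z}\|_1\le\beta\delta.$$

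*Proofs:* Appendix A.

## III. CHANNEL MODEL

A $K$-user CQ-MA-WTC maps an input $x=(x_1,\dots,x_K)$ to a state $\rho_x^{YZ}$. The receiver holds $Y$, and the eavesdropper Eve holds $Z$.

In a one-shot code, sender $i$ has a uniform message $M_i$ from a set of size $2^{R_i}$ and encodes it into $X_i$ using private randomness. The messages are independent, and no randomness is shared. The receiver measures $Y$ to obtain an estimate $\widehat M$ of $M=(M_1,\dots,M_K)\in\mathcal M$. As in [6], [27], we use a single criterion, the *privacy error*

$$\Delta:=\min_{\sigma_Z}\frac12\Big\|\rho_{M\widehat MZ}-\frac1{|\mathcal M|}\sum_m|m,m\rangle\langle m,m|\otimes\sigma_Z\Big\|_1.$$

It bounds both $\Pr(\widehat M\ne M)$ and $\min_{\sigma_Z}\frac12\|\rho_{MZ}-\pi_M\otimes\sigma_Z\|_1$.

The *secrecy capacity region* is the closure of the set of nonnegative rate tuples, per channel use, that are achievable over $n\to\infty$ memoryless uses with $\Delta\to0$. The $n$-letter extension of (2) is

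$$C_n:=\frac1n\sup\,[I(U;Y^n)-I(U;Z^n)],\qquad U=(U_1,\dots,U_K),$$

where the supremum is over independent pairs $(U_i,X_i^n)$. Conditioning both terms on a time-sharing variable, or on some of the $U_i$, cannot increase this supremum.

## IV. MAIN RESULTS

***Theorem 1:*** *(One-shot inner bound)* Consider a $K$-user CQ-MA-WTC, a coding pattern, and a distribution $p(q)\prod_ip(v_i,x_i|q)$ with $v_i\in\mathbb F^{d_i\times N}$. Let $\epsilon\in(0,1)$ and $\delta\in(0,\frac12)$. Suppose that the induced state $\rho^{QVYZ}$ satisfies

$$\sum_j\log\frac{|D\cap P_j|}{|T\cap P_j|}\ge H_H^\epsilon(DV|TV,Y,Q)+\log\frac1\epsilon,\qquad T\in\mathcal D,\tag{4}$$

$$\sum_j\log\frac{|T\cap L_j|}{|E\cap L_j|}\le H_{min}^\delta(TV|EV,Z,Q)-2\log\frac1\delta,\qquad T\in\mathcal E.\tag{5}$$

Then there is a one-shot code with

$$R_i=\sum_j\log\frac{|L_j^{(i)}|}{|P_j^{(i)}|},\qquad\Delta\le\alpha\epsilon+\beta\delta.$$

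*Proof:* Appendix B.

*Sketch of proof:* The two lemmas show that, given the public symbols, the message symbols are decodable, nearly uniform and secret. Locality lets each sender sample its own $V_i$ from its message and its public symbols.

The earlier regions correspond to patterns in which every check involves one sender.

***Corollary 1:*** *(Unshared checks)* Fix $p(q)\prod_ip(u_i,x_i|q)$. Let $R_i\ge0$ and $\hat R_i$ be integers such that, for every nonempty set $S$ of senders,

$$\sum_{i\in S}(R_i+\hat R_i)\le I_H^\epsilon(U_S:YU_{S^c}|Q)-\log\frac1\epsilon,\tag{6}$$

$$\sum_{i\in S}\hat R_i>I_{max}^\delta(U_S:Z|Q)+2\log\frac1\delta.\tag{7}$$

Then there is a code with rates $R_i$ and

$$\Delta\le4(3^K+2^K-2)\epsilon+(2\cdot3^K+2^K-3)\delta.$$

The conclusion also holds, with $5K\delta$ as the second term, if (7) is replaced by

$$\hat R_i>I_{max}^\delta(U_i:ZU_1\dots U_{i-1}|Q)+2\log\frac1\delta,\qquad i=1,\dots,K.\tag{8}$$

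*Proof:* Appendix C.

**Remark 1:** Take $K=2$ and trivial $Q$. Up to additive terms $O(\log\frac1{\epsilon\delta})$, (6) and (7) are the packing and covering conditions behind the region of [8], while (6) and (8) with $U_i=X_i$ give (1). In the latter case our error is $44\epsilon+10\delta$, compared with $49\sqrt\epsilon+20\delta^{1/8}$ in [6, Corollary 1]. Theorem 1 of [6] states coefficient one for $\epsilon$, but its proof invokes a testing result for commuting alternatives. We assume no commutativity and do not claim coefficient one.

*Asymptotic analysis*

***Theorem 2:*** *(Single-letter inner bound)* Take a pattern and a distribution as in Theorem 1, with $N=1$. Suppose that weights $r_j>0$ satisfy

$$\sum_jr_j\log\frac{|D\cap P_j|}{|T\cap P_j|}>H(DV|TV,Y,Q),\qquad T\in\mathcal D,$$

$$\sum_jr_j\log\frac{|T\cap L_j|}{|E\cap L_j|}<H(TV|EV,Z,Q),\qquad T\in\mathcal E.$$

Then the rates $R_i=\sum_jr_j\log(|L_j^{(i)}|/|P_j^{(i)}|)$ lie in the secrecy capacity region.

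*Proof:* Apply Theorem 1 to $n$ channel uses, with $n$ i.i.d. copies of $(Q,V,X)$ and with the $j$-th pair repeated $\lfloor nr_j\rfloor$ times. For large $n$, the repetition leaves $\mathcal D,\mathcal E,\alpha,\beta$ unchanged. For any fixed $\epsilon,\delta$, Fact 1 gives (4) and (5) for all large $n$. Now let $\epsilon,\delta\to0$. ∎

*Additive channels*

Let every input alphabet be $\mathbb F$, and write $x_+:=x_1+\dots+x_K$. The channel is *additive* if $\rho_x^Y=W(x_+)$ for a classical-quantum channel $W$. Write $\zeta(x):=\rho_x^Z$, which may depend on all of $x$. The converse uses three assumptions.

- **(A1) Covariance.** There are unitaries $A_a,B_b$ with $W(s+a)=A_aW(s)A_a^\dagger$ and $\zeta(x+b)=B_b\zeta(x)B_b^\dagger$, for all $s,a\in\mathbb F$ and $x,b\in\mathbb F^K$.
- **(A2) Cyclic symmetry.** The cyclic shift of the $K$ coordinates is a symmetry of $\zeta$. Here an invertible matrix $\gamma$ is a *symmetry* if some unitary $B$ satisfies $\zeta(\gamma x)=B\zeta(x)B^\dagger$ for all $x$.
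- **(A3) Simulation.** Some quantum channel maps $W(x_1)\otimes\dots\otimes W(x_K)$ to $\zeta(x)$ for every $x$.

Assumption (A3) does not require Eve to be degraded with respect to the receiver. For example, it holds for every $\zeta$ when $W$ is noiseless.

For a divisor $k$ of $K$, let $T_k\subseteq\mathbb F^K$ be the $k$-dimensional space of vectors with period $k$. Thus $T_1X$ is equivalent to $X_+$, and $T_KX$ to $X$. For $X$ uniform on $\mathbb F^K$, define

$$C_{in}:=I(X_+;Y)-\max_{T\ne0}\frac{I(TX;Z)}{\dim T},\qquad C_{out}:=I(X_+;Y)-\max_{k\mid K}\frac{I(T_kX;Z)}k.$$

***Theorem 3:*** *(Capacity region for a class of additive channels)* For an additive channel, every nonnegative tuple with $\sum_iR_i\le C_{in}$ lies in the secrecy capacity region. Under (A1)-(A3), every tuple in that region satisfies $\sum_iR_i\le C_{out}$.

Under (A1)-(A3), the region is exactly the set of nonnegative tuples described below in each of two cases.

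(i) If $K=2$ and $\mathbb F=\mathbb F_2$:

$$R_1+R_2\le I(X_+;Y)-\max\Big\{I(X_+;Z),\ \tfrac12I(X_1X_2;Z)\Big\}.$$

(ii) If the symmetries of $\zeta$ act irreducibly on $\mathbb F^K$:

$$\sum_iR_i\le I(X_+;Y)-\frac1KI(X_1\dots X_K;Z).$$

*Proof:* Appendix D.

*Sketch of proof:* For achievability, all senders randomize within one linear code, and the receiver decodes the sum. For the converse, we add cyclic shifts of independent copies of an arbitrary code. This gives an input for a point-to-point wiretap channel, which is degraded by (A3).

**Remark 2:** In case (ii), uniform inputs with independent codebooks pay $I(X_1\dots X_K;Z)$ for secrecy. Shared checks divide this cost by $K$, and no code does better.

Finally, let $\varphi_0\ne\varphi_1$ be two states exchanged by a unitary, and let $\chi>0$ be their Holevo information for equal priors. The *binary fading channel* has inputs in $\mathbb F_2$ and marginals

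$$\rho_x^Y=\tfrac12\varphi_{x_+}\oplus\tfrac12|\mathrm e\rangle\langle\mathrm e|,\qquad\rho_x^Z=2^{-K}\sum_{g\in\mathbb F_2^K}|g\rangle\langle g|\otimes\varphi_{g\cdot x},\tag{9}$$

where $\mathrm e$ is an erasure flag. Every link is on with probability $\frac12$. The receiver's links switch together, and Eve's switch independently.

***Theorem 4:*** *(Strict improvement)* Let $K\ge2$ and $c_K:=\frac12-\frac{1-2^{-K}}K>0$. For the channel (9):

(a) $C_1=0$, so every region that satisfies (2) contains only the origin.

(b) Every nonnegative tuple with $\sum_iR_i\le\chi c_K$ lies in the closure of the region of Theorem 2.

(c) If $\varphi_s=|s\rangle\langle s|$, the secrecy capacity region is $\sum_iR_i\le c_K$. Moreover, for every $n$, we have $C_n<c_K$, and $I(X^n;Y^n)\le I(X^n;Z^n)$ for every input distribution.

*Proof:* Appendix E.

**Remark 3:** We have $c_2=\frac18$ and $c_3=\frac5{24}$. As $K\to\infty$, the rate $\chi c_K$ tends to $\chi/2$, the sum capacity without secrecy, while (2) stays zero. The last claim of (c) shows that the mutual-information form of (1), which has no auxiliary variables, gives no positive rate on that channel even after regularization.

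## V. DISCUSSION

Indexing the constraints by subspaces gives a one-shot bound that contains the earlier ones up to additive terms and can improve them at first order. On the channels of Theorem 3(i) and (ii), its single-letter limit is optimal.

The comparison concerns single-letter and fixed-letter expressions. With unrestricted auxiliary variables and $n\to\infty$, the earlier formulas do converge to the capacity region [9], since the auxiliary variables can then contain an entire code. Theorem 4(c) gives a channel on which that limit is never attained, although Theorem 2 attains it with one letter.

We do not determine the capacity region of a general CQ-MA-WTC, or of an additive channel with $C_{in}<C_{out}$. The constants $\alpha$ and $\beta$ have not been optimized.

## APPENDIX

***Appendix A:*** *(Proofs of Lemmas 1 and 2)*

*Proof of Lemma 1.* We show that an operator Gram matrix is close to its diagonal. This view of decoding comes from its duality with privacy amplification [28].

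Let $u$ range over the values of $DV$, viewed as linear maps $t\mapsto tu$ on $D$. Let $\rho_u$ be the state of $Y$ given $u$, multiplied by the probability of $u$. Let $s(u)$ list the symbols $tuh_j$ for $t\in D\cap P_j$ and $j\le J$.

*Step 1: Classifying pairs.* For $u\ne u'$, set

$$T^\circ:=\{t\in D:tu=tu'\},\qquad T(u,u'):=\sum_j(T^\circ\cap P_j).$$

Then $T(u,u')\subseteq T^\circ\subsetneq D$ and $T(u,u')\cap P_j=T^\circ\cap P_j$, so $T(u,u')\in\mathcal D$. Put $T(u,u):=D$.

For $T\in\mathcal D\cup\{D\}$, we have $Tu=Tu'$ if and only if $T\subseteq T(u,u')$. Möbius inversion gives

$$\mathbf 1[T(u,u')=T]=\sum_{T'\supseteq T}\mu(T,T')\,\mathbf 1[T'u=T'u'].\tag{10}$$

The space $\{tu-tu':t\in D\cap P_j\}$ has $|D\cap P_j|/|T^\circ\cap P_j|$ elements. The probability that $h_j$ is orthogonal to it is the reciprocal of that number. Hence

$$\Pr_h[s(u)=s(u')]=2^{-c(T(u,u'))}.\tag{11}$$

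For a block operator $X=(X_{uu'})$, let $m_T(X)$ keep the blocks with $T(u,u')=T$ and $s(u)=s(u')$, and set the others to zero. By (10), $m_T$ is a linear combination of pinchings with total absolute weight $\kappa_T$. Thus $\|m_T(X)\|_1\le\kappa_T\|X\|_1$. Define

$$G:=(\sqrt{\rho_u}\sqrt{\rho_{u'}})_{u,u'},\qquad G_0:=\bigoplus_u\rho_u,\qquad G_h:=G_0+\sum_{T\in\mathcal D}m_T(G).$$

The operator $G_h$ is the pinching of $G$ according to $s(u)$, so it is a state.

*Step 2: One class of pairs.* Fix $T\in\mathcal D$. Take an optimal test for $H_H^\epsilon(DV|TV,Y)$, and let $\Lambda_u$ be its diagonal block at $(u,Tu)$. Put $N_u:=\sum_{u':Tu'=Tu}\Lambda_{u'}$. By the hypothesis,

$$\sum_u\mathrm{Tr}(I-\Lambda_u)\rho_u\le\epsilon,\qquad\sum_u\mathrm{Tr}\,N_u\rho_u\le\epsilon2^{c(T)}.$$

Let $\Pi_u$ be the spectral projector of $N_u$ for $[0,2^{c(T)}]$. Both $N_u$ and $\Pi_u$ depend only on $Tu$. Markov's inequality gives $\sum_u\mathrm{Tr}(I-\Pi_u)\rho_u\le\epsilon$.

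Set $B_u:=(I-\Pi_u\Lambda_u)\sqrt{\rho_u}$. Then $\Pi_uB_u=\Pi_u(I-\Lambda_u)\sqrt{\rho_u}$ and $(I-\Pi_u)B_u=(I-\Pi_u)\sqrt{\rho_u}$. Therefore

$$\sum_u\|\Pi_uB_u\|_2^2\le\epsilon,\qquad\sum_u\|B_u\|_2^2\le2\epsilon.$$

Apply $m_T$ to the identity

$$\sqrt{\rho_u}\sqrt{\rho_{u'}}=\sqrt{\rho_u}\,\big[\Lambda_u\Pi_u\sqrt{\rho_{u'}}\big]+\big[B_u^\dagger\Pi_{u'}\Lambda_{u'}\big]\sqrt{\rho_{u'}}+\big[B_u^\dagger B_{u'}\big].$$

This gives $m_T(G)=\sqrt{G_0}A_T+A_T'\sqrt{G_0}+C_T$, where $A_T,A_T',C_T$ are the images under $m_T$ of the three bracketed block operators.

Every retained pair has $Tu=Tu'$, and hence $\Pi_u=\Pi_{u'}$. Using (11) and $\Lambda_u^2\le\Lambda_u$, we obtain

$$\mathbb E_h\|A_T\|_2^2\le2^{-c(T)}\sum_{u'}\mathrm{Tr}\,\Pi_{u'}N_{u'}\Pi_{u'}\rho_{u'}\le\epsilon,$$

$$\mathbb E_h\|A_T'\|_2^2\le2^{-c(T)}\sum_u\mathrm{Tr}\,B_u^\dagger\Pi_uN_u\Pi_uB_u\le\sum_u\|\Pi_uB_u\|_2^2\le\epsilon.$$

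The block operator $(B_u^\dagger B_{u'})$ is positive with trace at most $2\epsilon$. Thus $C_T$ is Hermitian and $\|C_T\|_1\le2\kappa_T\epsilon$.

*Step 3: Combining the classes.* Put $A:=\frac12\sum_T\big(A_T+(A_T')^\dagger\big)$ and $C:=\sum_TC_T$. Different $T$ occupy disjoint symmetric sets of blocks, so $\mathbb E_h\|A\|_2^2\le|\mathcal D|\epsilon$.

Taking Hermitian parts in Step 2 gives $G_h=G_0+\sqrt{G_0}A+A^\dagger\sqrt{G_0}+C$. Consequently,

$$G':=(\sqrt{G_0}+A)^\dagger(\sqrt{G_0}+A)=G_h-C+A^\dagger A.$$

By Fact 2,

$$d_B(G_h,G_0)\le d_B(G_h,G')+d_B(G',G_0)\le\sqrt{\|C\|_1+\|A\|_2^2}+\|A\|_2.$$

Hence $\mathbb E_h\,d_B(G_h,G_0)^2\le\mathbb E_h\big[2\|C\|_1+4\|A\|_2^2\big]\le\alpha\epsilon$.

*Step 4: The measurement.* The operator $\Gamma:=\sum_u|s(u)\rangle\langle u|\otimes\sqrt{\rho_u}$ satisfies $\Gamma^\dagger\Gamma=G_h$. Thus

$$f:=\|\Gamma\sqrt{G_0}\|_1=1-\tfrac12d_B(G_h,G_0)^2.$$

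Choose a contraction $O=\sum_{u,s}|u\rangle\langle s|\otimes O_{us}$ with $f=\mathrm{Tr}\,O\Gamma\sqrt{G_0}=\sum_u\mathrm{Tr}\,O_{u,s(u)}\rho_u$.

For each $s$, we have $\sum_uO_{us}^\dagger O_{us}\le I$. These operators therefore form a measurement, after adding a failure outcome. By Cauchy-Schwarz, its success probability satisfies

$$\sum_u\mathrm{Tr}\,O_{u,s(u)}^\dagger O_{u,s(u)}\rho_u\ge f^2\ge1-d_B(G_h,G_0)^2.$$

Averaging over $h$ proves the lemma. ∎

*Proof of Lemma 2.* Let $\mathcal A:=\bigoplus_jL_j'$ be the external direct sum. Regard $\Theta$ as the linear functional $\ell=(\ell_j)_j\mapsto\sum_j\ell_jVh_j$ on $\mathcal A$. Fix a nontrivial additive character $\psi$ of $\mathbb F$. An operator $\sum_\theta|\theta\rangle\langle\theta|\otimes X_\theta$ has Fourier coefficients $\hat X(\ell):=\sum_\theta\psi(\theta(\ell))X_\theta$.

Put $T(\ell):=E+\mathrm{span}(\ell_1,\dots,\ell_J)$. This space equals $E$ if $\ell=0$, and lies in $\mathcal E$ otherwise. The coefficient at $\ell=0$ accounts for $\pi_\Theta\otimes\rho_{EV,Z}$. Hence

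$$\rho_{\Theta,EV,Z}-\pi_\Theta\otimes\rho_{EV,Z}=\sum_{T\in\mathcal E}X_T,$$

where $X_T$ retains the Fourier coefficients of $\rho_{\Theta,EV,Z}$ with $T(\ell)=T$.

*Step 1: Isolating one term.* Fix $T\in\mathcal E$, and let $\omega$ be the state of $(TV,EV,Z)$. A value $w$ of $TV$ determines a value $e(w)$ of $EV$. For $T'\subseteq T$ in $\mathcal E\cup\{E\}$, set

$$\mathcal A_{T'}:=\bigoplus_j(L_j'\cap T')=\{\ell:T(\ell)\subseteq T'\}.$$

Let $\Phi_{T'}$ be the channel that replaces $w$ by a uniformly random functional agreeing with $\ell\mapsto\sum_j\ell_jwh_j$ on $\mathcal A_{T'}$. Its outputs have zero Fourier coefficients outside $\mathcal A_{T'}$.

By Möbius inversion, $\Psi:=\sum_{T'\subseteq T}\mu'(T',T)\Phi_{T'}$ retains exactly the coefficients with $T(\ell)=T$. So $X_T=\Psi(\omega)$, and $\Psi$ increases trace norms by a factor of at most $\kappa_T'$.

*Step 2: Smoothing.* Choose $\tilde\omega$ and $\sigma$ with

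$$0\le\tilde\omega\le I\otimes\sigma,\qquad\mathrm{Tr}\,\tilde\omega\le1,\qquad\|\tilde\omega-\omega\|_1\le2\delta,\qquad\mathrm{Tr}\,\sigma=2^{-H_{min}^\delta(TV|EV,Z)}.$$

Keep only the diagonal blocks of $\tilde\omega$ at $(w,e(w))$, and dephase $\sigma$ in $EV$. All four properties are preserved. Now $\tilde\omega=\sum_w|w\rangle\langle w|\otimes\tilde\omega_w$, where $\tilde\omega_w\le\sigma$ is supported on $EV=e(w)$. By Step 1,

$$\|X_T\|_1\le2\kappa_T'\delta+\|\Psi(\tilde\omega)\|_1.$$

*Step 3: The second moment.* We follow the proof of the leftover hash lemma [29]. Put $\tau_w:=\sigma^{-1/4}\tilde\omega_w\sigma^{-1/4}$, with inverses taken on the support.

For $X$ supported on the support of $S\ge0$, Hölder's inequality gives $\|X\|_1^2\le\mathrm{Tr}\,S\cdot\|S^{-1/4}XS^{-1/4}\|_2^2$. Take $S=I_\Theta\otimes\sigma$ and use Parseval's identity:

$$\|\Psi(\tilde\omega)\|_1^2\le\mathrm{Tr}\,\sigma\sum_{\ell:T(\ell)=T}\Big\|\sum_w\psi\Big(\sum_j\ell_jwh_j\Big)\tau_w\Big\|_2^2.$$

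Expand a summand and average over $h$. The $(w,w')$ term vanishes unless $\ell_jw=\ell_jw'$ for all $j$. It also vanishes unless $e(w)=e(w')$. Since $T(\ell)=T$, these two conditions force $w=w'$.

The remaining terms sum to $\sum_w\mathrm{Tr}\,\tau_w^2\le\sum_w\mathrm{Tr}\,\tilde\omega_w\le1$, because $\tilde\omega_w\le\sigma$. Since $E\subseteq T$, we have $|\mathcal A_T|=\prod_j|T\cap L_j|/|E\cap L_j|$. The hypothesis now gives

$$\mathbb E_h\|\Psi(\tilde\omega)\|_1^2\le|\mathcal A_T|\,\mathrm{Tr}\,\sigma\le\delta^2.$$

Thus $\mathbb E_h\|X_T\|_1\le(2\kappa_T'+1)\delta$. Summing over $T$ proves the lemma. ∎

***Appendix B:*** *(Proof of Theorem 1)*

Choose a local complement $L_j''$ of $P_j$ in $L_j$. For fixed $h$, let $F_i$ list the symbols $tVh_j$ for all $j$ and for $t$ in a basis of $P_j^{(i)}$. Define $M_i$ in the same way from $(L_j'')^{(i)}$. Both are functions of $V_i$, and the alphabet of $M_i$ has size $2^{R_i}$. Put $F:=(Q,F_1,\dots,F_K)$.

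First draw $(Q,V,X)$ from the given distribution.

*Reliability.* The variable $F$ determines the symbols required in Lemma 1. By (3), $M$ is a function of $(DV,F)$. Lemma 1 with side information $(Y,Q)$ therefore gives a decoder of $M$ from $(F,Y)$. Its error $e(h)$ satisfies $\mathbb E_he(h)\le\alpha\epsilon$.

*Secrecy.* By (3), $E\cap L_j=E\cap P_j$. Let $P_j'$ be a complement of this space in $P_j$. Apply Lemma 2 with $L_j'=L_j''\oplus P_j'$ and side information $(Z,Q)$. Then $\Theta=(M,\Theta')$, and $F$ is a function of $(\Theta',EV,Q)$. By data processing, there are states $\sigma_{FZ}$, depending on $h$ and classical on $F$, such that

$$\gamma(h):=\tfrac12\|\rho_{MFZ}-\pi_M\otimes\sigma_{FZ}\|_1\quad\text{satisfies}\quad\mathbb E_h\gamma(h)\le\tfrac12\beta\delta.$$

Replacing $\widehat M$ by a copy of $M$ changes the state by at most $e(h)$ in normalized trace distance. So $\rho_{M\widehat MFZ}$ is within $e(h)+\gamma(h)$ of the ideal state

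$$\frac1{|\mathcal M|}\sum_m|m,m\rangle\langle m,m|\otimes\sigma_{FZ}.$$

*The code.* The $V_i$ are independent given $Q$, and $(F_i,M_i)$ depends only on $V_i$. Hence, for every $(f,m)$ of positive probability,

$$p(v,x|f,m)=\prod_ip(v_i,x_i|q,f_i,m_i).$$

Sender $i$ uses the $i$-th factor as its encoder, with an arbitrary choice wherever that factor is undefined.

Now draw $(M,F)$ from $\pi_M\otimes\sigma_F$, and run these encoders, the channel and the decoder. Only the law of $(M,F)$ has changed, by at most $\gamma(h)$. The resulting state is therefore within $e(h)+2\gamma(h)$ of the ideal state.

Both states have the marginal $\sigma_F$, so their distance is the average over $f$ of the conditional distances. Some fixed pair $(h,f)$ thus gives $\Delta\le\alpha\epsilon+\beta\delta$. ∎

***Appendix C:*** *(Proof of Corollary 1)*

Take $\mathbb F=\mathbb F_2$, $d_i=1$ and $N$ large. For each $i$ and $q$, assign to the values $u_i$ disjoint subsets of $\mathbb F_2^N$ of sizes $\lfloor2^Np(u_i|q)\rfloor$. Let $V_i$ be uniform on the subset assigned to $U_i$. Then $U_i$ is a function of $(V_i,Q)$, and as $N\to\infty$,

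$$H_H^\epsilon(V|V_{S^c},Y,Q)\le N|S|-I_H^\epsilon(U_S:YU_{S^c}|Q),\tag{12}$$

$$H_{min}^\delta(V_S|Z,Q)\ge N|S|-I_{max}^\delta(U_S:Z|Q)-o(1).\tag{13}$$

For (12), use at $v$ the optimal test for the corresponding $u$, and reject unassigned $v$. At most $2^{N|S|}p(u_S|q)$ values $v_S$ correspond to $u_S$, which gives the bound. For (13), apply the channel $(Q,U_S)\to(Q,V_S)$ to the optimal smoothed operator, and use $p(v_S|q)\le2^{-N|S|+o(1)}$.

Let $D=\mathbb F_2^K$ and $E=0$, and let $\langle e_i\rangle$ be the $i$-th coordinate axis. For each $i$, take $N-R_i-\hat R_i$ pairs $(P,L)=(\langle e_i\rangle,\langle e_i\rangle)$ and $R_i$ pairs $(0,\langle e_i\rangle)$.

Both posets are then the Boolean lattice of coordinate subspaces, so $\sum_T\kappa_T=\sum_T\kappa_T'=3^K-1$. This gives the stated constants. For large $N$, (6) and (12) imply (4), while (7) and (13) imply (5).

Under (8), apply Lemma 2 to each $V_i$ separately, with $d=1$ and side information $(V_1,\dots,V_{i-1},Z,Q)$. In this case $\beta=5$. The hypothesis follows as in (13), since $V_1,\dots,V_{i-1}$ are generated from $(Q,U_1,\dots,U_{i-1})$. Replace $(F_i,M_i)$ by an independent uniform variable in the order $i=K,\dots,1$. The triangle inequality gives $\mathbb E_h\gamma(h)\le5K\delta/2$, and the rest of Appendix B is unchanged. ∎

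***Appendix D:*** *(Proof of Theorem 3)*

*Achievability.* In Theorem 2, take $V=X$ uniform, $D=\mathrm{span}\{(1,\dots,1)\}$ and $E=0$. Use the pair $P_0=L_0=\mathbb F^K$ with weight $r_0$. For each sender $i$, use $P_i=\{t:t_i=0\}$ and $L_i=\mathbb F^K$ with weight $r_i$.

Condition (3) holds, $D\cap P_i=0$ for $i\ge1$, and $R_i=r_i\log|\mathbb F|$. With $R_0:=r_0\log|\mathbb F|$, the constraints become

$$R_0>H(X_+|Y),\qquad\Big(R_0+\sum_{i=1}^KR_i\Big)\dim T<H(TX|Z)\quad(T\ne0).$$

Since $H(TX)=\dim T\cdot\log|\mathbb F|$, a suitable $R_0$ exists whenever $\sum_{i=1}^KR_i<C_{in}$. Taking the closure proves the inner bound.

*Converse.* For a code of length $n$, Fano's inequality gives $I(M;Y^n)\ge(1-\Delta)\log|\mathcal M|-1$. Continuity of conditional entropy [30] gives $I(M;Z^n)\le2\Delta\log|\mathcal M|+2$. Taking $U_i=M_i$, we get

$$(1-3\Delta)\log|\mathcal M|\le nC_n+3.$$

It therefore suffices to prove $C_n\le C_{out}$. The proof recombines independent copies, in the spirit of entropic sumset inequalities [31].

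Fix independent pairs $(U_i,X_i^n)$ and a divisor $k$ of $K$. Index the senders modulo $K$. Let $(U^{(l)},X^{(l)})$, $l=0,\dots,k-1$, be independent copies of $(U,X^n)$, and let $\tilde U$ collect all the $U^{(l)}$. Define vectors in $\mathbb F^n$ by

$$\tilde X_i:=\sum_{l=0}^{k-1}X_{i-l}^{(l)},\qquad\Xi_a:=\sum_{i\equiv a\ (\mathrm{mod}\ k)}\tilde X_i\quad(a=0,\dots,k-1).$$

*Step 1: The receiver.* The sum $\Xi_a$ contains exactly one input of each sender $i$, namely the one from copy $l\equiv a-i\pmod k$. As $a$ varies, each sender of each copy is used exactly once.

Let $\tilde U_a$ collect the auxiliary variables of the inputs in $\Xi_a$. Since the senders are independent, the pairs $(\tilde U_a,\Xi_a)$ are independent copies of $(U,X_+^n)$. Let $\tilde Y$ be the output of $W^{\otimes nk}$ on $\Xi=(\Xi_a)_a$. Then

$$I(\tilde U;\tilde Y)=kI(U;Y^n).\tag{14}$$

*Step 2: The eavesdropper.* Let $\tilde Z$ be the output of $\zeta^{\otimes n}$ on $\tilde X$. Given all copies other than the $l$-th, $\tilde X$ is a cyclic shift of $X^{(l)}$ plus a known vector. The chain rule, independence of the copies, (A1) and (A2) give

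$$I(\tilde U;\tilde Z)\le\sum_lI\big(U^{(l)};\tilde Z\,\big|\,(U^{(l')},X^{(l')})_{l'\ne l}\big)=kI(U;Z^n).\tag{15}$$

For $\xi\in\mathbb F^k$, let $\zeta_k(\xi)$ be the average of $\zeta(x)$ over all $x$ whose sums over the residue classes modulo $k$ equal $\xi$. At each position of $\tilde Z$, apply $B_b$ for an independent uniform $b$ with zero class sums. The result $Z^*$ is the output of $\zeta_k^{\otimes n}$ on $\Xi$, and $I(\tilde U;Z^*)\le I(\tilde U;\tilde Z)$.

*Step 3: Degradation.* The channel $\zeta_k$ can be simulated from $W^{\otimes k}$ as follows. In class $a$, choose all but one of the $x_i$ uniformly and prepare their states $W(x_i)$. By (A1), a unitary turns $W(\xi_a)$ into the state for the remaining input, which is $\xi_a$ minus the chosen inputs. Then apply (A3).

Steps 1 and 2 and the chain rule give

$$k\,[I(U;Y^n)-I(U;Z^n)]\le I(\Xi;\tilde Y)-I(\Xi;Z^*)-\lambda,\tag{16}$$

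where $\lambda:=I(\Xi;\tilde Y|\tilde U)-I(\Xi;Z^*|\tilde U)$. By the simulation just described, $\lambda\ge0$.

*Step 4: Single-letterization.* Let $\bar W$ and $\bar\zeta$ be the outputs of $W$ and $\zeta$ for uniform inputs. By covariance, $D(W(s)\|\bar W)$ does not depend on $s$, so it equals $I(X_+;Y)$. Likewise, $D(\zeta_k(\xi)\|\bar\zeta)=I(T_kX;Z)$ for every $\xi$. Here $X$ is uniform, as in the theorem. Hence

$$I(\Xi;\tilde Y)=nkI(X_+;Y)-D(\rho_{\tilde Y}\|\bar W^{\otimes nk}),$$

$$I(\Xi;Z^*)=nI(T_kX;Z)-D(\rho_{Z^*}\|\bar\zeta^{\otimes n}).$$

The simulation maps the first pair of states to the second, so the first relative entropy is at least the second. Substituting in (16) yields

$$k\,[I(U;Y^n)-I(U;Z^n)]\le n\,[kI(X_+;Y)-I(T_kX;Z)]-\lambda.\tag{17}$$

As $k$ was any divisor of $K$, this proves $C_n\le C_{out}$.

*Case (i).* The nonzero subspaces of $\mathbb F_2^2$ are $T_1$, $T_2$ and the two axes. By (A2) and independence of the inputs, $I(X_1;Z)=I(X_2;Z)\le\frac12I(X_1X_2;Z)$. So $C_{in}=C_{out}$.

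*Case (ii).* We use the standard uniqueness argument for a subspace of maximal slope. Put $\phi(T):=I(TX;Z)=\log|T|-H(TX|Z)$. Strong subadditivity gives

$$\phi(T+T')+\phi(T\cap T')\ge\phi(T)+\phi(T').$$

Let $\nu:=\max_{T\ne0}\phi(T)/\dim T$. If $T$ and $T'$ attain $\nu$, then

$$\phi(T+T')\ge\nu\,[\dim T+\dim T'-\dim(T\cap T')]=\nu\dim(T+T').$$

So there is a unique largest maximizer. The symmetries of $\zeta$ preserve $\phi$, and hence preserve this subspace. By irreducibility it is $\mathbb F^K=T_K$. Thus $C_{in}=C_{out}=I(X_+;Y)-I(X;Z)/K$. ∎

***Appendix E:*** *(Proof of Theorem 4)*

Identify $g\in\mathbb F_2^K$ with a set of senders, and let $\bar g$ be its complement. Then $x_+=g\cdot x+\bar g\cdot x$. Below, $\varphi_A$ denotes a system prepared in the state indexed by the random bit $A$.

*(a)* Fix independent pairs $(U_i,X_i)$. For every $g$,

$$\begin{aligned}I(U;\varphi_{X_+})&=I(U_g;\varphi_{X_+})+I(U_{\bar g};\varphi_{X_+}|U_g)\\&\le I(U_g;\varphi_{X_+}|U_{\bar g}X_{\bar g})+I(U_{\bar g};\varphi_{X_+}|U_gX_g)\\&=I(U;\varphi_{g\cdot X})+I(U;\varphi_{\bar g\cdot X}).\end{aligned}$$

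The inequality uses independence of the senders. The last equality also uses the unitary that exchanges $\varphi_0$ and $\varphi_1$. The left side equals $2I(U;Y)$, and the average of the right side over $g$ equals $2I(U;Z)$. Hence $C_1=0$.

*(b)* For uniform $X$, we have $I(X_+;Y)=\chi/2$. The quantity $I(TX;\varphi_{g\cdot X})$ equals $\chi$ if $g\in T\setminus\{0\}$. Otherwise it is zero, because $g\cdot X$ is then independent of $TX$. Thus

$$I(TX;Z)=2^{-K}(2^{\dim T}-1)\chi.$$

Since $(2^m-1)/m$ increases with $m$, we get $C_{in}=\chi c_K$. The achievability part of Appendix D gives the claim.

*(c)* Here $\chi=1$. Assumption (A1) holds by flipping the output bits. Every invertible matrix is a symmetry of $\zeta$, since it only relabels $g$. This gives (A2) and irreducibility. For (A3), let $g$ record which of the $K$ outputs of $W$ are unerased, and add the unerased bits. Theorem 3(ii) now gives the capacity region.

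Next we use the tensorization argument for more capable channels [32]. For any single-letter input law, including a correlated one,

$$I(X;Y)=\tfrac12H(X_+)\le\tfrac12\mathbb E_g[H(g\cdot X)+H(\bar g\cdot X)]=I(X;Z).$$

Let $X[m],Y[m],Z[m]$ denote the variables at time $m$. Let $\Omega_m$ consist of the $Y$'s before time $m$ and the $Z$'s after it. Telescoping gives

$$I(X^n;Y^n)-I(X^n;Z^n)=\sum_{m=1}^n\big[I(X[m];Y[m]|\Omega_m)-I(X[m];Z[m]|\Omega_m)\big]\le0.\tag{18}$$

It remains to show $C_n<c_K$. First, the supremum defining $C_n$ is attained. With the other senders fixed, the objective is a function of $p(x_i^n)$ plus the average of a continuous function of $p(x_i^n|u_i)$. Carathéodory's theorem therefore allows $|\mathcal U_i|\le2^n+1$ for each $i$ in turn, and compactness applies.

Suppose that a maximizer gives $C_n=c_K$. Then (17) with $k=K$ forces $\lambda=0$. All variables are classical, and $Z^*$ can be realized as the function of $\tilde Y$ used for (A3) above. So $I(\Xi;\tilde Y|Z^*,\tilde U)=0$.

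Fix any $u$ of positive probability. Condition on the event that $\tilde U_a=u$ for all $a$ and that no symbol is erased. This event has positive probability and is determined by $(Z^*,\tilde U)$. On it, $\tilde Y=\Xi$, and $Z^*$ reveals only $\sum_a\Xi_a$. Hence $\Xi$ is a function of $\sum_a\Xi_a$.

Under this conditioning the $\Xi_a$ are i.i.d., and exchanging $\Xi_0$ and $\Xi_1$ preserves their sum. Therefore $\Xi_0=\Xi_1$ almost surely, so $X_+^n$ is constant given $U=u$. The $X_i^n$ are independent given $U=u$, so each of them is constant too.

Thus $X^n$ is a function of $U$. By (18), $nC_n=I(X^n;Y^n)-I(X^n;Z^n)\le0$, which contradicts $c_K>0$. ∎

## REFERENCES

[1] A. Winter, "The capacity of the quantum multiple-access channel," *IEEE Trans. Inf. Theory*, 2001.

[2] P. Sen, "Unions, intersections and a one-shot quantum joint typicality lemma," *Sādhanā*, 2021.

[3] M. M. Wilde, "Quantum simultaneous decoding via pretty-good measurements of tilted states," arXiv:2610.15955.

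[4] N. Cai, A. Winter, and R. W. Yeung, "Quantum privacy and quantum wiretap channels," *Probl. Inf. Transm.*, 2004.

[5] I. Devetak, "The private classical capacity and quantum capacity of a quantum channel," *IEEE Trans. Inf. Theory*, 2005.

[6] H. Aghaee and B. Akhbari, "Quantum multiple access wiretap channel: On the one-shot achievable secrecy rate regions," arXiv:2301.02479.

[7] S. Chakraborty, A. Nema, and P. Sen, "One-shot inner bounds for sending private classical information over a quantum MAC," *Proc. IEEE ITW*, 2021.

[8] P. Sen, "Fully smooth one shot multipartite covering and decoupling of quantum states via telescoping," arXiv:2410.17893.

[9] R. A. Chou, "Private classical communication over quantum multiple-access channels," arXiv:2201.11899.

[10] M. H. Yassaee and M. R. Aref, "Multiple access wiretap channels with strong secrecy," *Proc. IEEE ITW*, 2010.

[11] M. Wiese and H. Boche, "Strong secrecy for multiple access channels," arXiv:1209.4557 (the case without common randomness or conferencing).

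[12] Y. Chen, O. O. Koyluoglu, and A. J. H. Vinck, "Joint secrecy over the K-transmitter multiple access channel," *Proc. IEEE ITW*, 2017.

[13] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[14] X. He and A. Yener, "Providing secrecy with structured codes: Tools and applications to two-user Gaussian channels," arXiv:0907.5388.

[15] P. Mukherjee, J. Xie, and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks with no eavesdropper CSIT," arXiv:1506.06114.

[16] S. H. Lim, C. Feng, A. Pastore, B. Nazer, and M. Gastpar, "Compute-forward for DMCs: Simultaneous decoding of multiple combinations," *IEEE Trans. Inf. Theory*, 2020.

[17] T. A. Atif, A. Padakandla, and S. S. Pradhan, "Computing sum of sources over a classical-quantum MAC," arXiv:2103.02082.

[18] F. Gouiaa and A. Padakandla, "An achievable rate region for 3-user classical quantum broadcast channel via coset codes," arXiv:2503.08755.

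[19] J. M. Renes and R. Renner, "Noisy channel coding via privacy amplification and information reconciliation," *IEEE Trans. Inf. Theory*, 2011.

[20] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, 2014.

[21] H.-C. Cheng, L. Gao, and M. Berta, "Quantum broadcast channel simulation via multipartite convex splitting," preprint, 2023.

[22] P. Colomer and A. Winter, "Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks," preprint, 2023.

[23] F. Hiai and D. Petz, "The proper formula for relative entropy and its asymptotics in quantum probability," *Commun. Math. Phys.*, 1991.

[24] M. Tomamichel, R. Colbeck, and R. Renner, "A fully quantum asymptotic equipartition property," *IEEE Trans. Inf. Theory*, 2009.

[25] R. Bhatia, T. Jain, and Y. Lim, "On the Bures-Wasserstein distance between positive definite matrices," *Expo. Math.*, 2019.

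[26] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Commun. Math. Phys.*, 1970.

[27] M. M. Wilde, "Position-based coding and convex splitting for private communication over quantum channels," *Quantum Inf. Process.*, 2017.

[28] J. M. Renes, "Duality of channels and codes," *IEEE Trans. Inf. Theory*, 2018.

[29] R. Renner, *Security of Quantum Key Distribution*, Ph.D. thesis, ETH Zurich, 2005.

[30] A. Winter, "Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints," *Commun. Math. Phys.*, 2016.

[31] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, 2010.

[32] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977.
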